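# Martingale Posteriors That Stay Calibrated at Uniformity in von Mises–Fisher Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We construct a martingale posterior for the von Mises–Fisher model on $S^{p-1}$ whose inference about the concentration is calibrated in finite samples, including at the uniform distribution. Its predictive rule depends only on the sample size and the resultant vector. For all $p\ge3$, $n\ge2$ and $\kappa\ge0$, the posterior distribution function at the true $\kappa$ is uniformly distributed up to an error of at most $\{14/(n+4)\}^{p/2}$. At each fixed $\kappa>0$ the error is exponentially small in $n$. On the circle, the same bounds hold with an additional exponentially small term. Up to the same error, the posterior probability of uniformity equals the exact Rayleigh $p$-value. For fixed $p$ and bounded concentration, credible cones for the mean direction have asymptotic coverage at least nominal, uniformly as $\kappa\downarrow0$, and a Bernstein–von Mises theorem holds at each $\kappa>0$. Near uniformity the rule acts as James–Stein shrinkage. A plug-in rule with this shrinkage gives the large-sample conclusions for the distance and direction from a point null in any full exponential family with a bounded sufficient statistic of dimension at least two. In these families no Bayesian posterior for the distance is uniformly calibrated near the null, even asymptotically, and even if the prior is improper or depends on $n$.

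## 1 Introduction

An analysis of directional data usually asks whether there is a preferred direction, how strong it is, and where it points. The von Mises–Fisher (vMF) family addresses all three questions. Its density with respect to the uniform probability measure on $S^{p-1}$ is

$$
Z(\kappa)^{-1}\exp(\kappa\mu^\top x),\qquad \kappa\ge0,\quad\mu\in S^{p-1},
$$

and its mean is $A(\kappa)\mu$, where $A=Z'/Z$. The model is regular in the natural parameter $c=\kappa\mu$, but the quantities of interest are not. At $c=0$ the concentration $\kappa=\|c\|$ is not differentiable and the direction $\mu$ is not identified.

Frequentist methods for these questions are classical (Fisher, 1953; Watson and Williams, 1956; Mardia and Jupp, 2000). Inverting the law of the resultant length gives an exact confidence distribution for $\kappa$, with an atom at zero; see Schweder and Hjort (2016) for distributions of this kind. Paindaveine and Verdebout (2017) study tests for $\mu$ near uniformity. Posterior distributions have more difficulty. Matching priors (Welch and Peers, 1963) concern regular points. Stein (1959) showed how badly a flat-prior posterior can behave for the norm of a mean vector, and Berger and Sellke (1987) showed that posterior probabilities of point nulls conflict with $p$-values.

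Martingale posteriors (Fong et al., 2023) replace the prior by a rule for predicting the next observation. Fong and Yiu (2026) prove a Bernstein–von Mises theorem for parametric rules. Frazier and Wang (2026) and Wang et al. (2026) study asymptotic coverage for smooth functionals. Bissiri et al. (2025) define fiducial distributions by predictive resampling, and Shirvaikar et al. (2024) use it to assign probabilities to models.

Our starting point is Xu et al. (2026), who apply a terminal covariance correction to a raw-score martingale for the vMF model. They stress that being a martingale and being calibrated are different properties. They also note two limits of their theorem. It gives no asymptotic improvement on the Wald approximation, and it does not transfer to $\kappa$ or $\mu$ at $c=0$. This leaves open whether a single predictive rule can be calibrated in small samples and at uniformity.

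We show that it can. Deleting one observation takes the resultant length at time $N+1$ to its value at time $N$, and the law of this step is free of the parameter. We predict with the dual of this step in the sense of Siegmund (1976). Exact tail probabilities then play the role that the parameter estimate plays in score-driven samplers. There are three main results.

1. For the vMF model, the posterior of $\kappa$ is calibrated up to a finite-sample error that is explicit for $p\ge3$ and uniform in $\kappa$ and $p$ (Theorem 1).
2. In fixed dimension and on compact parameter sets, credible cones are asymptotically valid however weak the signal. A James–Stein plug-in rule is uniformly calibrated in the same large-sample sense in general bounded exponential families (Theorem 2).
3. No sequence of priors is uniformly calibrated near the null (Theorem 3). Predictive resampling therefore improves on every Bayesian posterior in this respect already at first order.

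Siegmund duality, its diffusion version (Cox and Rösler, 1984), and the confidence distribution for $\kappa$ are known. So is the idea of predicting by conditioning on a sufficient statistic of past and future data (Faulkenberry, 1973). Our contribution is to realize calibrated inference at a singular point as the limit of one predictive rule, and to show that the direction generated by the same rule is also reliable.

Section 2 defines the rules, Section 3 states the results, and Section 4 discusses their limits. Full proofs are in the Appendix.

## 2 Methodology

### 2.1 Predictive Rules and Calibration

The following setting contains the vMF model.

**Assumption 1 (Bounded exponential family).** The model consists of the laws with density proportional to $\exp\{c^\top T(x)\}$, $c\in\mathbb R^p$, with respect to a probability measure $P_0$. Here $p\ge2$, $T$ is bounded, $E_0T=0$ and $\operatorname{Cov}_0T=p^{-1}I_p$.

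The last two conditions are a normalization, so any member of a minimal family may serve as the null $P_0$. We index the family by its mean $m$, which ranges over an open convex set $\mathcal M\ni0$. We write $P_m$ for the sampling law and $V(m)=\operatorname{Cov}_mT$. Put

$$
S_N=\sum_{i=1}^NT(X_i),\qquad R_N=\|S_N\|.
$$

In the vMF model, $T(x)=x$ and $\|m\|=A(\kappa)$.

A *predictive rule* specifies the law of the next observation as a function of $(N,S_N)$. It does not depend on the order of the observations or on which of them were imputed. Starting from the data, it generates a path $(\widetilde S_N)_{N\ge n}$ with $\widetilde S_n=S_n$ and lengths $\widetilde R_N$. For the rules below, $m_\infty=\lim_N\widetilde S_N/N$ exists almost surely. The martingale posterior is

$$
\Pi_n=\mathcal L(m_\infty\mid X_{1:n}).
$$

Because the same rule is used at all times, posterior probabilities and the posterior mean are martingales along the predictive path. The rules are not exchangeable, and the running mean $\widetilde S_N/N$ is not itself a martingale.

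Let $U_n=\Pi_n(\|m_\infty\|\le\|m\|)$, where $m$ is the true mean. The calibration error on a set $K\subset\mathcal M$ is

$$
\operatorname{Err}_n(K)=\sup_{m\in K}\ \sup_{0<\alpha<1}\big|P_m(U_n\le\alpha)-\alpha\big|.
$$

The same definition applies to a Bayesian posterior. If $K$ is a ball about the origin, deleting the origin does not change the error, since the law of $U_n$ converges weakly as $m\to0$. A posterior without an atom at zero therefore has error one on every such punctured ball. This includes samplers that end with a nondegenerate Gaussian tail.

The *credible cone* $\mathcal C_{n,\alpha}$ is the smallest closed cap centered at $S_n/R_n$ such that

$$
\Pi_n\big(m_\infty\ne0,\ m_\infty/\|m_\infty\|\in\mathcal C_{n,\alpha}\big)\ge1-\alpha .
$$

If there is no such cap, it is the whole sphere. Uninformative sets of this kind are characteristic of valid inference under weak identification (Dufour, 1997).

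### 2.2 The Dual Rule for vMF Models

The law of $R_N$ depends only on $\kappa$. For $N\ge2$, define

$$
H_N(\kappa;r)=P_\kappa(R_N\ge r),\qquad G_N(r,s)=P(R_N\ge r\mid R_{N+1}=s).
$$

By sufficiency and rotation invariance, $G_N$ is free of $(\kappa,\mu)$. Let $f_N(\|x\|)$ be the Lebesgue density of $S_N$ under uniformity. Given $R_{N+1}=s$, the cosine $w$ between $X_{N+1}$ and $S_{N+1}$ has density proportional to

$$
f_N(\rho)(1-w^2)^{(p-3)/2},\qquad \rho=(s^2+1-2sw)^{1/2}, \tag{1}
$$

and $R_N=\rho$.

Let $\overline G_N(r,\cdot)$ be the smallest distribution function that dominates $G_N(r,\cdot)$ almost everywhere on $(0,N+1)$. For $2<r<N$ it is supported on $[r-1,r+1]$. For such $r$ and $p\ge3$, we show that $\overline G_N=G_N$ almost everywhere.

**Algorithm 1 (Dual rule).** Given $\widetilde S_N$, with $r=\widetilde R_N$:

1. If $r>2$, draw $s$ from $\overline G_N(r,\cdot)$. Then draw the next observation uniformly from $\{x\in S^{p-1}:\|\widetilde S_N+x\|=s\}$.
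2. If $r\le2$, draw it uniformly from $\{x\in S^{p-1}:\|\widetilde S_N+x\|\le2\}$.

A path that enters the ball of radius 2 stays there, so simulation can stop and return $\kappa_\infty=0$. For $p=3$, (1) gives

$$
G_N(r,s)=\frac{g_N(r)-g_N(s+1)}{g_N(s-1)-g_N(s+1)},\qquad r>2,\quad|s-r|\le1,
$$

where $g_N$ is the density of a sum of $N$ independent uniform variables on $[-1,1]$.

### 2.3 A Plug-in Rule for Exponential Families

Lemma 5 shows that near uniformity the dual rule shrinks the predictive mean toward zero. This suggests a simpler rule under Assumption 1. Fix a sufficiently large constant $b$, depending only on the family.

**Algorithm 2 (Shrinkage rule).** Given $\widetilde S_N$, with $r=\widetilde R_N$:

1. If $r>b$, draw the next observation from the member of the family with mean
$$
\Big(1-\frac{p-1}{pr^2/N}\Big)\frac{\widetilde S_N}{N}. \tag{2}
$$
2. If $r\le b$, draw it from $P_0$ conditioned on $\|\widetilde S_N+T\|\le b$.

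Formula (2) is the estimator of James and Stein (1961), with $p-1$ in place of $p-2$ and with no positive part. The running mean is still updated by the raw score $T-\widetilde S_N/N$ with step size $1/(N+1)$. Only the point at which the observation is simulated has changed.

## 3 Theoretical Guarantees for Calibration at Uniformity

### 3.1 Finite-Sample Calibration of the Concentration

Write $\kappa_\infty=A^{-1}(\|m_\infty\|)$ and $F_n(\kappa)=\Pi_n(\kappa_\infty\le\kappa)$, and set

$$
\delta_n(\kappa)=\Big(\frac{14}{n+4}\Big)^{p/2}\min\Big\{1,\frac{Z(2\kappa)}{Z(\kappa)^n}\Big\}.
$$

**Theorem 1 (Finite-sample calibration).** *Consider the vMF model with $p\ge2$, $n\ge2$ and the dual rule. Put $\eta_n=0$ if $p\ge3$, and $\eta_n=C_0e^{-c_0n}$ if $p=2$, where $C_0,c_0>0$ are suitable absolute constants.*

*Whenever $R_n<n$, the limit $m_\infty$ exists and $\kappa_\infty<\infty$ almost surely. Moreover, for every $\kappa\ge0$,*

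$$
\{1-\delta_n(\kappa)\}F_n(\kappa)-\eta_n\ \le\ H_n(\kappa;R_n)\ \le\ F_n(\kappa). \tag{3}
$$

*Consequently, for every $\kappa\ge0$, every $\mu$ and every $\alpha\in(0,1)$,*

$$
\alpha\{1-\delta_n(\kappa)\}-\eta_n\ \le\ P_\kappa\{F_n(\kappa)\le\alpha\}\ \le\ \alpha. \tag{4}
$$

*Proof sketch.* If $G_N(r,\cdot)$ is a distribution function, then

$$
\int H_{N+1}(\kappa;s)\,G_N(r,ds)=E_\kappa G_N(r,R_{N+1})=H_N(\kappa;r).
$$

Thus $H_N(\kappa;\widetilde R_N)$ is a martingale for all $\kappa$ at once. Its limit indicates on which side of $\kappa$ the path ends. For $p\ge3$, monotonicity of $G_N$ comes from total positivity of Heron's formula. For $p=2$ it holds up to an exponentially small defect. The term $\delta_n$ is the cost of stopping in the ball. See Appendix A.2. ∎

At $\kappa=0$, (3) says that the posterior probability of uniformity is within $\delta_n(0)+\eta_n$ of the exact Rayleigh $p$-value, and is never smaller. The error in (4) is one-sided, so lower credible bounds never undercover.

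Calibration is not obtained by widening intervals. The family of laws of $R_n$ has monotone likelihood ratio, so $H_n$ gives the uniformly most accurate invariant confidence bounds. By (3), the posterior $\alpha$-quantile lies between those bounds at levels $\alpha\{1-\delta_n(0)\}-\eta_n$ and $\alpha$.

**A numerical comparison.** The spherical experiment of Xu et al. (2026) has $p=3$ and $\kappa=4$. At $n=10$, their four methods give simulated coverages between 92.7% and 95.8% for nominal 95% intervals for $\kappa$. Here $Z(\kappa)=\sinh(\kappa)/\kappa$, and Theorem 1 bounds the error at every level by $\delta_{10}(4)<10^{-6}$. For any $n\ge11$, the bound also tends to zero as $p\to\infty$, uniformly in $\kappa$.

The next result shows that the dual kernel is forced and that some error is unavoidable.

**Proposition 1 (Uniqueness and an obstruction).** *In the vMF model, let $N\ge2$ and $0<r<N$. A probability measure $\nu$ on $[0,N+1]$ satisfies $\int H_{N+1}(\kappa;s)\,\nu(ds)=H_N(\kappa;r)$ for all $\kappa$ if and only if $\nu([0,s])=G_N(r,s)$ for almost every $s$. For $r<1$ there is no such measure.*

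*Hence no rotation-equivariant predictive rule whose posterior for $\kappa$ is stochastically increasing in the resultant length is exactly calibrated at both $N$ and $N+1$.*

The obstruction is absent in the example of Stein (1959).

**Proposition 2 (Stein's example).** *Let the observations be $N_p(\theta,I_p)$, and define $G_N$ as above. Then $G_N(r,\cdot)$ is a distribution function on $[0,\infty)$ for every $r\ge0$. Any rule that draws $\widetilde R_{N+1}$ from $G_N(\widetilde R_N,\cdot)$ gives a posterior $\mathcal L(\lim_N\widetilde R_N/N\mid X_{1:n})$ for $\|\theta\|$ that is exactly calibrated for all $n\ge1$, $p\ge1$ and $\theta$.*

### 3.2 Credible Cones and Uniform Large-Sample Calibration

The dual rule was designed for $\kappa$ alone. Once its radial kernel is fixed, equivariance determines the angular motion. That motion nevertheless gives valid inference for the direction.

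**Theorem 2 (Uniform calibration and credible cones).** *Consider either the shrinkage rule under Assumption 1, or the dual rule in the vMF model with fixed $p\ge2$. Let $K\subset\mathcal M$ be compact and $0<\alpha<1$. Then $m_\infty$ exists almost surely, and the following hold as $n\to\infty$.*

*(a) $\operatorname{Err}_n(K)\to0$. The difference between $\Pi_n(m_\infty=0)$ and the upper $\chi^2_p$ tail probability of the score statistic $pR_n^2/n$ tends to zero in probability, uniformly on $K$.*

*(b) The credible cones satisfy*
$$
\limsup_{n\to\infty}\ \sup_{m\in K\setminus\{0\}}P_m\big(m/\|m\|\notin\mathcal C_{n,\alpha}\big)\le\alpha .
$$
*The noncoverage probability tends to $\alpha$ along every sequence $m_n\in K$ with $\sqrt n\|m_n\|\to\infty$.*

*(c) At each fixed $m\ne0$, the posterior law of $\sqrt n(m_\infty-S_n/n)$ converges weakly in probability to $N_p\{0,V(m)\}$.*

*Proof sketch.* Index the path by $u=1-n/N$. Near the null, $\sqrt{pn}\,\widetilde S_N/N$ is approximated by the diffusion

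$$
dY_u=dB_u-(p-1)\frac{Y_u}{\|Y_u\|^2}\,du,\qquad0\le u\le1, \tag{5}
$$

absorbed at the origin. Its radius is the Siegmund dual of a Bessel process, which gives (a). For (b), we dualize the angular motion as well. The posterior mass of a cone is then bounded by the probability that a planar diffusion avoids a ray. Its distance to the ray is dominated by a dual Bessel process of one dimension less. See Appendix A.3. ∎

By the delta method, (c) gives the inverse-information limit for the natural parameter, which is the limit obtained by Xu et al. (2026). Validity at the null therefore costs nothing at first order elsewhere.

### 3.3 Comparison with Bayesian Posteriors

**Theorem 3 (No prior is uniformly calibrated).** *Under Assumption 1, let $K_n=\{m:\|m\|\le5/\sqrt n\}$. There are $\varepsilon_0>0$ and $n_0$, depending only on the family, such that for every $n\ge n_0$ and every $\sigma$-finite prior on $\mathcal M$ with an almost surely proper posterior,*
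$$
\operatorname{Err}_n(K_n)\ge\varepsilon_0 .
$$
*The prior may depend on $n$ and may have atoms. For a proper prior that does not depend on $n$, $\operatorname{Err}_n(K_n)\to1$.*

*Proof sketch.* Calibration at zero requires an atom there. Calibration in the upper tail then forces the rest of $K_n$ to have negligible mass relative to the atom. The posterior probability of the null must therefore be nearly uniform even on the boundary of $K_n$. This is impossible, because its upper level sets are convex in $S_n$. See Appendix A.4. ∎

In the vMF model, the dual rule has error $O(n^{-p/2})$ over the whole parameter space. Every sequence of priors has error bounded away from zero.

## 4 Concluding Remarks

Martingale updating is compatible with calibration at a singular point, although Bayesian updating is not. For the vMF concentration, the useful martingale is an exact tail probability. The parameter estimate then acquires an inward drift, which produces both the atom at uniformity and valid cones.

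The finite-sample and dimension-free guarantees concern the concentration only. The result for cones is asymptotic, with fixed dimension and a compact parameter set, and the cones may be conservative near the null. The constants $C_0$, $c_0$ and $\varepsilon_0$ have not been evaluated. All results assume a correctly specified model and an untruncated predictive path. We do not know whether the cones of the dual rule are valid at every sample size.

## A Appendix

### A.1 Auxiliary Results

Lemmas 1–3 concern the vMF model. For $N\ge2$, the length $R_N$ has a density that is positive on $(0,N)$. Its likelihood ratio with respect to uniformity is $Z(\kappa R_N)/Z(\kappa)^N$.

**Lemma 1 (Short resultants).** *$P_\kappa(R_N\le2)\le\delta_N(\kappa)$.*

*Proof.* The likelihood ratio is increasing in $R_N$ and has mean one under $P_0$. Its conditional mean on $\{R_N\le2\}$ is therefore at most $\min\{1,Z(2\kappa)/Z(\kappa)^N\}$. It remains to treat $\kappa=0$.

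Comparing even moments gives $Z(t)\le e^{t^2/(2p)}$. Hence, for $0<u<1$,

$$
E_0\big(e^{-puR_{j+1}^2/2}\mid S_j\big)=e^{-pu(1+R_j^2)/2}Z(puR_j)\le e^{-pu/2}\,e^{-p(u-u^2)R_j^2/2}.
$$

Set $u_0=1/4$ and $u_{j+1}=u_j(1-u_j)$. Iteration and Markov's inequality give

$$
P_0(R_N\le2)\le\exp\Big\{\frac p2\Big(1-\sum_{j<N}u_j\Big)\Big\}.
$$

We have $1/u_N\ge N+4$, $\sum_ju_j^2\le1/4$ and $-\log(1-u_j)\le u_j+u_j^2$. Therefore

$$
\sum_{j<N}u_j\ge\log\frac{u_0}{u_N}-\frac14\ge\log\frac{N+4}4-\frac14 .
$$

The claim follows because $4e^{5/4}<14$. ∎

**Lemma 2 (Local limit estimates).** *Let $k_N=-(\log f_N)'$.*

*(i) For fixed $p\ge2$ and $\bar m<1$, $k_N(\rho)=A^{-1}(\rho/N)+o(N^{-1/2})$ uniformly in $0\le\rho\le\bar mN$.*

*(ii) For $p=2$ there is $C_1$ such that, for all large $N$, $k_N(0)=0$, $k_N(\rho)\to\infty$ as $\rho\uparrow N$, and $0\le k_N'\le C_1(1+k_N)^2/N$ on $[0,N)$.*

*Proof.* Let $\varphi_\kappa$ be the characteristic function of a vMF observation with direction $e_1$, standardized to mean zero and identity covariance. We first show that third moments are bounded and that

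$$
|\varphi_\kappa(t)|\le C\|t\|^{-1/4}, \tag{6}
$$

uniformly for bounded $\kappa$, and uniformly for all $\kappa$ when $p=2$. For bounded $\kappa$, (6) follows from the decay $O(\|t\|^{-(p-1)/2})$ of Fourier transforms of smooth densities on the sphere (E. M. Stein, 1993, Ch. VIII).

Let $p=2$ and $\kappa\ge1$, and write the observed angle as $\omega=v/\sqrt\kappa$. The density of $v$ is unimodal and at most $Ce^{-2v^2/\pi^2}$. The vector $(\kappa(\cos\omega-1),\sqrt\kappa\sin\omega)$ has bounded third moments. Its covariance is $\operatorname{diag}(\kappa^2A',A)$, which is bounded above and below. It therefore suffices to consider the phase

$$
\phi(v)=t_1\kappa(\cos\omega-1)+t_2\sqrt\kappa\sin\omega .
$$

The linear map $t\mapsto(\phi',\phi'')$ has determinant one and norm at most $2+|v|$. Thus $|\phi'|+|\phi''|\ge\|t\|^{1/2}/3$ when $\|t\|\ge1$ and $|v|\le\|t\|^{1/2}$. Both derivatives are trigonometric polynomials of degree one in $\omega$. This range of $v$ thus splits into boundedly many intervals on which $\phi'$ is monotone and one of the two derivatives is at least $\|t\|^{1/2}/6$ in modulus. Van der Corput's lemma bounds each contribution by $C\|t\|^{-1/4}$. The Gaussian tail bound handles the remaining $v$, proving (6).

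Choose $t_0$ so that $|\varphi_\kappa|\le1/2$ outside the ball of radius $t_0$. Inside it, Cramér's inequality gives $|\varphi_\kappa(t)|\le1-3\|t\|^2/(32t_0^2)$ (Petrov, 1975, Ch. I). By Fourier inversion, these bounds and (6) show that the density $q_{N,\kappa}$ of the normalized sum converges to the standard normal density together with two derivatives. The convergence is uniform over the stated ranges of $\kappa$.

By exponential tilting, for each fixed $\kappa$,

$$
\log f_N(\rho)=\text{const}-\kappa\rho+\log q_{N,\kappa}\Big(\frac{\rho-NA(\kappa)}{\sqrt{NA'(\kappa)}}\,e_1\Big).
$$

Differentiate in $\rho$, and then put $\kappa=A^{-1}(\rho/N)$. This gives

$$
k_N(\rho)=\kappa+\frac{o(1)}{\sqrt{NA'(\kappa)}},\qquad k_N'(\rho)=\frac{1+o(1)}{NA'(\kappa)}.
$$

Since $A'(\kappa)\asymp(1+\kappa)^{-2}$, and $k_N(0)=0$ by symmetry, both parts follow. ∎

**Lemma 3 (Monotonicity).** *Let $\epsilon_N=\sup_{2<r<N}\operatorname{ess\,sup}_s\{\overline G_N(r,s)-G_N(r,s)\}$. Then $\epsilon_N=0$ if $p\ge3$. If $p=2$, then $\epsilon_N$ decays exponentially in $N$.*

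*Proof.* Only $s\in(r-1,r+1)$ matters, and there $s>1$. By (1), the conditional density of $R_N$ on $|\rho-s|<1$ is proportional to $\rho f_N(\rho)\Delta^{(p-3)/2}$, where

$$
\Delta=(\rho+s+1)(\rho+s-1)(1+\rho-s)(1-\rho+s).
$$

*The case $p\ge3$.* With $x=\rho^2$ and $y=s^2$, we have $\Delta=4y-(y+1-x)^2$, and so

$$
\partial_x\partial_y\log\Delta=\frac{2(x-y+1)^2+8(y-1)}{\Delta^2}\ge0 .
$$

Both endpoints of the support increase with $s$. The conditional laws therefore have monotone likelihood ratio, and $G_N(r,\cdot)$ is nondecreasing.

*The case $p=2$.* Take $N$ large and drop it from the notation. Put $\ell=1/(1+k)$ on $[0,N)$ and $\ell=0$ beyond. By Lemma 2, $\ell$ is nonincreasing and $(C_1/N)$-Lipschitz, with $\ell(0)=1$.

Put $w=\cos\omega$ in (1), so that $\omega\in(0,\pi)$ has density proportional to $f(\rho)$. Define $\omega_r$ by $\cos\omega_r=(s^2+1-r^2)/(2s)$. Then $G=J_+/(J_++J_-)$, where

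$$
J_-=\int_0^{\omega_r}f(\rho)\,d\omega,\qquad J_+=\int_{\omega_r}^\pi f(\rho)\,d\omega .
$$

Write $\dot\rho=\partial_s\rho=(1-\sin^2\omega/\rho^2)^{1/2}$, and let $\langle\cdot\rangle_\pm$ denote averages under the two integrands. Differentiating the definition of $\omega_r$ gives $-\partial_s\omega_r\ge1/(2\sin\omega_r)$.

First suppose that $\ell(r)\ge256C_1/N$. Then $r+2<N$, and $|k(\rho)-k(r)|\le\{1+k(r)\}/127$ for $|\rho-r|\le2$. We have

$$
\partial_s\log\frac{J_+}{J_-}\ge\frac{f(r)}{2J_+\sin\omega_r}-\langle k\dot\rho\rangle_++\langle k\dot\rho\rangle_- . \tag{7}
$$

For $\omega\ge\omega_r$, concavity of the sine gives

$$
\rho-r\ge\tfrac12(\cos\omega_r-\cos\omega)\ge\tfrac14(\omega-\omega_r)\sin\omega_r .
$$

Since $f(\rho)\le f(r)e^{-k(r)(\rho-r)}$, it follows that $J_+\le8f(r)/[\{1+k(r)\}\sin\omega_r]$. The first term of (7) is thus at least $\{1+k(r)\}/16$.

Also $1-\dot\rho\le\min(1,\rho^{-2})$ and $k/(1+k)=1-\ell\le C_1\rho/N$. Hence

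$$
\langle k\dot\rho\rangle_+-\langle k\dot\rho\rangle_-\le\Big(\frac2{127}+\frac{2C_1}N\Big)\{1+k(r)\}.
$$

So (7) is positive for large $N$, and $G$ is increasing.

Now suppose that $\ell(r)<256C_1/N$. Then $k\ge c_1N$ on $[r-2,N)$ for some absolute $c_1>0$. Since $\rho\le s-3/4$ for $\omega\le1/4$,

$$
P(R_N\ge s-1/2\mid R_{N+1}=s)\le\epsilon:=4\pi e^{-c_1N/4}. \tag{8}
$$

In particular, $G\le\epsilon$ for $s\le r+1/2$. For $r+1/2\le s<r+1$, set

$$
J_1=\int_r^{r+1}2\rho f(\rho)\Delta^{-1/2}\,d\rho,\qquad G^*=\frac{J_1}{J_1+J_-}.
$$

This is $G$ further conditioned on $R_N\le r+1$, so (8) gives $G^*\le G\le G^*+\epsilon$. In the integral defining $J_1$ we have $\partial_s\log\Delta\le3$, so $\partial_s\log J_1\ge-3/2$. In the integral defining $J_-$ we have $\rho\ge3/2$, so

$$
\partial_s\log J_-\le-\langle k\dot\rho\rangle_-\le-c_1N/2 .
$$

Thus $G^*$ is increasing. We conclude that $G(r,s')\le G(r,s)+\epsilon$ whenever $s'\le s$, which proves the lemma. ∎

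**Lemma 4 (The limiting diffusion).** *Let $e$ denote a unit vector.*

*(i) Let $q\ge1$ be an integer. Let $d\rho_u=d\beta_u-(q-1)(2\rho_u)^{-1}du$, started at $r>0$ and absorbed at zero, where $\beta$ is a Brownian motion. Then, for $\lambda\ge0$ and $t>0$,*
$$
P(\rho_t\le\lambda)=P\{\|N_q(\lambda e,tI_q)\|\ge r\}.
$$
*In particular, the absorption time has the law of $r^2/\chi^2_q$.*

*(ii) Let $Y$ solve (5) with $\|Y_0\|=r>0$, and put $J(r,a)=P\{Y_1\ne0,\ \angle(Y_1,Y_0)\le a\}$. Then $J(r,a)\le P(\chi^2_p\le r^2)$ for all $a$, and*
$$
J(r,a)\le P(\chi^2_{p-1}\le r^2\sin^2a)\qquad\text{for }0<a\le\pi/2 .
$$

*Proof.* (i) This is the classical duality for Bessel processes. The right-hand side $h(t,r)$ satisfies

$$
\partial_th=\tfrac12\partial_r^2h-\frac{q-1}{2r}\,\partial_rh,\qquad h(t,0)=1 .
$$

So $h(t-u,\rho_u)$ is a bounded martingale. Its limit as $u\uparrow t$ lies between $1\{\rho_t<\lambda\}$ and $1\{\rho_t\le\lambda\}$. Take expectations and use continuity of $h$ in $\lambda$.

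(ii) The radius $\rho=\|Y\|$ is the process in (i) with $q=p$, which gives the first bound. Until absorption, the direction of $Y$ is an independent spherical Brownian motion run with the clock $\Gamma_u=\int_0^u\rho_v^{-2}\,dv$.

Let $j(t,a)$ be the probability that spherical Brownian motion at time $t$ is within angle $a$ of its start. Integrating the heat equation over a cap gives

$$
\partial_tj=\tfrac12\partial_a^2j-\tfrac{p-2}2\cot a\;\partial_aj,\qquad j(t,0)=0,\quad j(t,\pi)=1 .
$$

Let $\vartheta$ be the diffusion with this generator, started at $a$, absorbed at $0$ and $\pi$, and independent of $\rho$. The bounded martingale $j(t-v,\vartheta_v)$ shows that $j(t,a)\le P(\vartheta_v>0\text{ for all }v<t)$. Conditioning on $\rho$, we obtain

$$
J(r,a)\le P(D_u>0\text{ for all }u<1),\qquad D_u=\rho_u\sin\big(\vartheta_{\Gamma_u}\wedge\tfrac\pi2\big),
$$

where $D$ is set to zero once $\rho$ is absorbed.

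The function $\sin(\cdot\wedge\pi/2)$ has a Lipschitz derivative, so Itô's formula applies. Until it vanishes, $D$ has unit diffusion coefficient. When $\vartheta<\pi/2$, its drift is

$$
-\frac{(p-1)\sin\vartheta}{2\rho}-\frac{(p-2)\cos^2\vartheta}{2\rho\sin\vartheta}-\frac{\sin\vartheta}{2\rho}
=-\frac{p-2}{2D}-\frac{\sin\vartheta}{\rho}.
$$

When $\vartheta\ge\pi/2$, its drift is $-(p-1)/(2D)$. In both cases the drift is at most $-(p-2)/(2D)$. By the one-dimensional comparison theorem, $D$ vanishes no later than the process in (i) with $q=p-1$, started at $r\sin a$ and driven by the same Brownian motion. Part (i) now gives the second bound. ∎

### A.2 Proofs for Section 3.1

**Proof of Theorem 1.** The inequality $\widetilde R_N<N$ persists along the path. If $\widetilde R_N=r>2$, then Fubini's theorem gives

$$
E\{H_{N+1}(\kappa;\widetilde R_{N+1})\mid\widetilde S_N\}=E_\kappa\overline G_N(r,R_{N+1}).
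$$

Since $E_\kappa G_N(r,R_{N+1})=H_N(\kappa;r)$, this lies between $H_N(\kappa;r)$ and $H_N(\kappa;r)+\epsilon_N$.

Let $\tau=\inf\{N\ge n:\widetilde R_N\le2\}$ and $M_N(\kappa)=H_{N\wedge\tau}(\kappa;\widetilde R_{N\wedge\tau})$. This is a bounded submartingale, so it has a limit $M_\infty(\kappa)$. By Lemma 3, we can choose $C_0,c_0$ so that $\sum_{N\ge n}\epsilon_N\le\eta_n$. Then

$$
H_n(\kappa;R_n)\le EM_\infty(\kappa)\le H_n(\kappa;R_n)+\eta_n . \tag{9}
$$

Fix $\varepsilon>0$. By the law of large numbers, $H_N(\kappa;r)\to1$ uniformly for $r/N\le A(\kappa)-\varepsilon$, and $H_N(\kappa;r)\to0$ uniformly for $r/N\ge A(\kappa)+\varepsilon$. Almost surely, $M_N(\kappa)$ converges for every rational $\kappa$. On $\{\tau=\infty\}$, no such $A(\kappa)$ can therefore lie strictly between the lower and upper limits of $\widetilde R_N/N$. Hence $\widetilde R_N/N$ converges to $A(\kappa_\infty)$ for some $\kappa_\infty\in[0,\infty]$.

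On $\{\tau<\infty\}$ we have $\kappa_\infty=0$. There, Lemma 1 gives $M_\infty(\kappa)\ge1-\delta_\tau(\kappa)\ge1-\delta_n(\kappa)$. In both cases,

$$
\{1-\delta_n(\kappa)\}\,1\{\kappa_\infty<\kappa\}\le M_\infty(\kappa)\le1\{\kappa_\infty\le\kappa\}.
$$

Take expectations and use (9). This gives the upper bound in (3). For the lower bound, apply the result at $\kappa'>\kappa$ and let $\kappa'\downarrow\kappa$, using continuity of $H_n$ and $\delta_n$. Since $H_n(\kappa;R_n)\to1$ as $\kappa\to\infty$, we also get $\kappa_\infty<\infty$ almost surely.

For the direction, put $e_N=\widetilde S_N/\widetilde R_N$. Before $\tau$ we have $\|e_{N+1}-e_N\|\le2/\widetilde R_N$. By symmetry, the conditional mean of this increment is parallel to $e_N$. Its length is half the conditional mean of $\|e_{N+1}-e_N\|^2$, and so is at most $2/\widetilde R_N^2$. On $\{\kappa_\infty>0\}$, the conditional means and variances are summable, and $e_N$ converges. Thus $m_\infty$ exists.

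Finally, $H_n(\kappa;R_n)$ is uniform under $P_\kappa$, so (3) implies (4). ∎

**Proof of Proposition 1.** Let $d(s)=\nu([0,s])-G_N(r,s)$. By Fubini's theorem, the identity is equivalent to

$$
E_0\{d(R_{N+1})Z(\kappa R_{N+1})\}=0\qquad\text{for all }\kappa .
$$

All even Taylor coefficients of $Z$ are positive. Hence $d$ is orthogonal to all polynomials in $s^2$, and it vanishes almost everywhere. The converse is immediate. If $r<1$, then $G_N(r,s)=1$ for $s<1-r$, while $G_N(r,s)<1$ for $|s-1|<r$. No distribution function has this behavior.

For the last claim, fix $\kappa$. A $[0,1]$-valued nonincreasing function of $R_N$ that is uniform under $P_\kappa$ equals $H_N(\kappa;\cdot)$ on $[0,N)$. Exact calibration at $N$ and $N+1$ would thus identify both posterior distribution functions. By the tower property, the radial kernel at any $r<1$ would then be a measure $\nu$ of the excluded kind. ∎

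**Proof of Proposition 2.** Given $S_{N+1}=x$, the vector $S_N$ is normal with mean $Nx/(N+1)$ and covariance $NI_p/(N+1)$. Its norm is stochastically increasing in $\|x\|$ and tends to infinity in probability with $\|x\|$. So $G_N(r,\cdot)$ is a distribution function, with an atom at zero.

Consequently, $H_N(\lambda;\widetilde R_N)$ is a martingale for every $\lambda=\|\theta\|$, with no stopping. The argument following (9) applies with $\tau=\infty$ and $\delta_n=\eta_n=0$. It shows that the posterior distribution function is $H_n(\lambda;R_n)$, which is uniform at the true $\lambda$. ∎

### A.3 Proof of Theorem 2

**The shrinkage rule is well defined.** The mean (2) either lies on the segment $[0,\widetilde S_N/N)$ or has norm at most $1/b$. For large $b$, it belongs to $\mathcal M$ in both cases.

There is $a_0>0$ such that $P_0(e^\top T\le-a_0)>0$ for all unit vectors $e$. A resultant that is long enough can therefore be shortened with positive probability. Since $T$ is bounded, the conditioning event in step 2 has positive probability for large $b$.

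If the path enters the ball, then $m_\infty=0$. Before entry, $\|\widetilde S_N/N\|^2$ has increments $O(N^{-1})$ with conditional means $O(N^{-2})$, so it converges. If its limit is positive, the drift of $\widetilde S_N/N$ is summable. The martingale part always converges. Hence $m_\infty$ exists.

**Lemma 5 (One-step moments).** *Let $\widetilde T$ be the next simulated value of $T$ given $\widetilde S_N=x$, and let $r=\|x\|$. Put $b=2$ for the dual rule. Under either rule, uniformly for $r\ge b+1$ and $x/N$ in a compact subset of $\mathcal M$,*

$$
E\widetilde T=\frac xN-\gamma\Big(\frac xN\Big)\frac x{r^2}+O(r^{-2})+o(N^{-1/2}),\qquad
\operatorname{Cov}\widetilde T=V\Big(\frac xN\Big)+O(r^{-1})+o(N^{-1/2}).
$$

*Here $\gamma$ is continuous and $\gamma(0)=(p-1)/p$.*

*Proof.* For the shrinkage rule, this follows from (2) and smoothness of $V$.

For the dual rule, let $\hat\kappa=A^{-1}(r/N)$. Let $\Psi$ be the distribution function of $\mu^\top X$ under concentration $\hat\kappa$. For $|s-r|\le1$, Lemma 2(i) and $\hat\kappa/r=O(N^{-1})$ give

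$$
\partial_w\log f_N(\rho)=k_N(\rho)\,s/\rho=\hat\kappa+o(N^{-1/2})
$$

in (1). Therefore, uniformly in $s$,

$$
G_N(r,s)=\Psi\{w_r(s)\}+o(N^{-1/2}),\qquad w_r(s)=\frac{s^2+1-r^2}{2s}.
$$

The function $w_r$ increases from $-1$ to $1$ on $[r-1,r+1]$. The same approximation thus holds for $\overline G_N$. So $W=w_r(\widetilde R_{N+1})$ has distribution function $\Psi+o(N^{-1/2})$.

Since $\widetilde R_{N+1}=W+(r^2-1+W^2)^{1/2}$, the cosine between the new observation and $x$ is

$$
\frac{\widetilde R_{N+1}W-1}{r}=W-\frac{1-W^2}r+O(r^{-2}).
$$

Under $\Psi$, we have $EW=r/N$ and $E(1-W^2)=(p-1)A(\hat\kappa)/\hat\kappa$. The tangential direction is uniform. Both expansions follow, with $\gamma=(p-1)A(\hat\kappa)/\hat\kappa$. ∎

**Lemma 6 (Posterior limits).** *Start either rule from deterministic values $S_n=x_n$.*

*(i) If $\sqrt{p/n}\,x_n\to y\ne0$, then $(\sqrt{pn}\,m_\infty,1\{m_\infty=0\})$ converges in law to $(Y_1,1\{Y_1=0\})$, where $Y$ solves (5) with $Y_0=y$.*

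*(ii) If $x_n/n\to m\in\mathcal M$ and $\|x_n\|/\sqrt n\to\infty$, then $\sqrt n(m_\infty-x_n/n)$ converges in law to $N_p\{0,V(m)\}$.*

*Proof.* Put $u_N=1-n/N$. Define $Y^n_u=\sqrt{pn}\,\widetilde S_N/N$ for $u_N\le u<u_{N+1}$, and $Y^n_1=\sqrt{pn}\,m_\infty$. The time steps are $n/\{N(N+1)\}$. The jumps are $\sqrt{pn}(\widetilde T-\widetilde S_N/N)/(N+1)$, which is $O(n^{-1/2})$.

We use the diffusion approximation theorem (Ethier and Kurtz, 1986, Theorem 7.4.1). If the jumps vanish uniformly, and the accumulated conditional means and covariances approach the time integrals of continuous coefficients with a well-posed martingale problem, it gives weak convergence to the corresponding diffusion. To apply it up to an exit time, extend the coefficients to bounded Lipschitz functions, and continue $Y^n$ by the resulting diffusion after exit or after time one.

(i) While $\varepsilon\le\|Y^n\|\le1/\varepsilon$, we have $\widetilde R_N\asymp N/\sqrt n$. By Lemma 5, the accumulated means and covariances differ from those of (5) by $o(1)$. Here we use $\sum_{N\ge n}\sqrt n\,N^{-3/2}=O(1)$ for the remainder terms. Thus $Y^n$ converges to $Y$ up to exit from each annulus.

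Letting $\varepsilon\downarrow0$ accounts for all the limiting mass on $\{Y_1\ne0\}$. It remains to prove

$$
\liminf_n\Pi_n(m_\infty=0)\ge P(Y_1=0). \tag{10}
$$

For the dual rule, (3) gives $\Pi_n(m_\infty=0)\ge H_n(0;\|x_n\|)$. The right side tends to $P(\chi_p^2\ge\|y\|^2)$, which equals $P(Y_1=0)$ by Lemma 4(i).

For the shrinkage rule, Taylor's formula gives, at $\widetilde R_N=r$ with $b<r\le\sqrt N$,

$$
E(\widetilde R_{N+1}-r)=-\frac{p-1}{2pr}+\frac rN+O(r^{-2}).
$$

For large $b$ and $\varepsilon\le1/8$, this is negative whenever $b<r\le\sqrt{\varepsilon n}$. Suppose that $\|Y^n\|$ falls to $\varepsilon$ by time $1-\delta$. At that moment $\widetilde R_N\le\varepsilon\sqrt n/\delta$. By the supermartingale inequality, the probability that $\widetilde R$ later exceeds $\sqrt{\varepsilon n}$ is at most $\sqrt\varepsilon/\delta$. Otherwise $\widetilde R$ stays bounded and $m_\infty=0$.

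Let $n\to\infty$, then $\varepsilon\downarrow0$, then $\delta\downarrow0$. Since the absorption time of $Y$ has no atoms, (10) follows.

(ii) While $Y^n-Y^n_0$ stays in a fixed ball, Lemma 5 bounds the accumulated drift by $O(\sqrt n/\|x_n\|)+o(1)$. The accumulated covariance up to time $u$ is $upV(m)+o(1)$. Hence $Y^n-Y^n_0$ converges to Brownian motion with covariance $pV(m)$. ∎

**Proof of Theorem 2.** Part (c) follows from Lemma 6(ii). For (a) and (b), it suffices to consider convergent sequences $m_n\in K$ such that $\sqrt{pn}\|m_n\|\to\lambda\in[0,\infty]$. When $m_n\ne0$, we may also assume that $m_n/\|m_n\|\to e$.

*The case $\lambda=\infty$.* Let $m=\lim m_n$ and $\xi\sim N_p\{0,V(m)\}$. The sampling law of $\sqrt n(S_n/n-m_n)$ converges to that of $\xi$. By Lemma 6(ii), so does the posterior law of $\sqrt n(m_\infty-S_n/n)$.

Since $\sqrt n\|m_n\|\to\infty$, we may linearize both the norm and the direction. Under either law, the difference of norms multiplied by $\sqrt n$ converges to $e^\top\xi$. The angle multiplied by $\sqrt n\|m_n\|$ converges to $\|\xi-(e^\top\xi)e\|$. Hence $U_n$ is asymptotically uniform, and the cone has limiting coverage $1-\alpha$. The posterior atom and the $\chi^2_p$ tail probability both tend to zero.

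*The case $\lambda<\infty$.* By the central limit theorem and Skorokhod's representation, we may assume that $\sqrt{p/n}\,S_n\to y$ almost surely, where $y\sim N_p(\lambda e,I_p)$. By Lemmas 6(i) and 4(i), $U_n$ converges to the survival function of $\|N_p(\lambda e,I_p)\|$ evaluated at $\|y\|$. This includes $\lambda=0$, because the atom converges. The limit is uniform. The atom converges to the upper $\chi^2_p$ tail at $\|y\|^2$. This proves (a).

For (b), write $y=y_1e+y_\perp$ with $y_\perp\perp e$, and let $a=\angle(y,e)$. If the cone misses the true direction, then the cap centered at $S_n/R_n$ and reaching that direction has posterior mass at least $1-\alpha$. By Lemma 6(i), the upper limit of this mass is at most $J(\|y\|,a)$. By Fatou's lemma, it suffices to show that

$$
P\{J(\|y\|,a)\ge1-\alpha\}\le\alpha .
$$

On $\{y_1>0\}$, Lemma 4(ii) shows that the event forces $\|y_\perp\|^2$ to be at least the $(1-\alpha)$-quantile of $\chi^2_{p-1}$. Since $y_\perp$ is independent of $y_1$, this has conditional probability $\alpha$.

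On $\{y_1\le0\}$, the event forces $y_1^2+\|y_\perp\|^2$ to be at least the $(1-\alpha)$-quantile of $\chi^2_p$. Given $y_1\le0$, the variable $|y_1|$ has density proportional to $e^{-\lambda x-x^2/2}$ on $(0,\infty)$. It is therefore stochastically no larger than a half-normal variable, and the conditional probability is at most $\alpha$. This proves (b). ∎

### A.4 Proof of Theorem 3

Let $F(\psi)$ be the posterior probability of $\{\|m\|\le\psi\}$. Put $q=F(0)$ and $Q=F(5/\sqrt n)$. Let $\pi_0$ and $\pi_1$ be the prior masses of $\{0\}$ and $K_n\setminus\{0\}$. Both are finite, since the posterior is proper.

If $\pi_0=0$, then $q=0$ and the error is one. If the prior is fixed and proper with $\pi_0>0$, Doob's consistency theorem gives $q\to1$ under $P_0$, and the error tends to one. This proves the last assertion.

Now assume that $\pi_0>0$ and $\operatorname{Err}_n(K_n)\le\varepsilon$, where $0<\varepsilon\le1/10$. Take $n_0$ so large that $K_n\subset\mathcal M$ and $V(m)\preceq I_p$ on $K_n$. The natural parameters corresponding to $K_n$ are $O(n^{-1/2})$, and $T$ is bounded. The likelihood ratios of the sample therefore have uniformly bounded second moments. By the Cauchy–Schwarz inequality, every event $E$ satisfies

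$$
P_{m'}(E)\le C\,P_m(E)^{1/2},\qquad m,m'\in K_n, \tag{11}
$$

where $C$ depends only on the family.

*Step 1: the prior near the null is concentrated on the atom.* Suppose that $\pi_1>0$. Draw $m$ from the prior restricted to $K_n\setminus\{0\}$, and then draw the data from $P_m$. Let $\overline P$ be the law of the data, and let $L=d\overline P/dP_0$.

Draw $U$ uniformly between $F(\|m\|-)$ and $F(\|m\|)$. Given the data, $U$ is uniform on $(q,Q)$. Calibration at $sm$, with $s\uparrow1$, shows that the law of $F(\|m\|-)$ under $P_m$ is also within $\varepsilon$ of uniform in Kolmogorov distance. Consequently,

$$
P(U>1-2\varepsilon)\ge\varepsilon .
$$

Bayes' formula gives $(Q-q)/q=\pi_1L/\pi_0$, and hence $Q/(Q-q)=1+\pi_0/(\pi_1L)$. Let $E=\{Q>1-2\varepsilon\}$. Since $Q\ge1/2$ on $E$,

$$
P(U>1-2\varepsilon)\le2\varepsilon\int_E\frac{d\overline P}{Q-q}\le4\varepsilon\Big\{\overline P(E)+\frac{\pi_0}{\pi_1}P_0(E)\Big\}.
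$$

Calibration on the boundary of $K_n$ gives $P_m(E)\le3\varepsilon$ there. By (11), both probabilities on the right are at most $C\sqrt{3\varepsilon}$. Combining the two bounds gives

$$
\frac{\pi_1}{\pi_0+\pi_1}\le7C\sqrt\varepsilon .
$$

This also holds when $\pi_1=0$.

*Step 2: the posterior atom stays large on the boundary.* We have $E_0(Q-q)\le\pi_1/\pi_0$. By Step 1 and (11), $P_m(Q-q>1/12)\to0$ as $\varepsilon\to0$, uniformly in $n\ge n_0$, in the prior, and in $m\in K_n$. On the boundary of $K_n$, calibration gives $P_m(Q>1/3)\ge2/3-\varepsilon$. Hence there is $\varepsilon_0\in(0,1/10]$ such that $\varepsilon\le\varepsilon_0$ implies

$$
P_m(q>1/4)\ge1/2\qquad\text{whenever }\|m\|=5/\sqrt n . \tag{12}
$$

*Step 3: convexity gives a contradiction.* As a function of $S_n$, the reciprocal $1/q$ is a positive mixture of exponentials of linear functions. The set $\mathcal D=\{x:q(x)>1/4\}$ is therefore convex.

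Calibration at zero gives $P_0(S_n\notin\mathcal D)\ge1/4-\varepsilon>1/9$. Since $E_0R_n^2=n$, we also have $P_0(R_n>3\sqrt n)\le1/9$. Some point of norm at most $3\sqrt n$ thus lies outside $\mathcal D$. By separation, there is a unit vector $e$ such that

$$
\mathcal D\subset\{x:e^\top x\le3\sqrt n\}.
$$

At $m=5e/\sqrt n$, the variable $e^\top S_n$ has mean $5\sqrt n$ and variance at most $n$. Chebyshev's inequality gives $P_m(q>1/4)\le1/4$, which contradicts (12). ∎
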